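# An Exponential Lipschitz Threshold for Kronecker Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

A Kronecker flow generates a random $n\times p$ weight matrix by applying one invertible map to the columns of Gaussian noise and another to the rows. The two maps are arbitrary, so counting parameters does not tell us how much correlation the family can express. We ask how large the Lipschitz constant of the flow must be before it improves on mean-field inference. For a well-conditioned Gaussian target with random eigenvectors and $n\ge p\gg\log n$, the answer is $e^{\Theta(p)}$. Flows with Lipschitz constant $e^{o(p)}$ gain a vanishing number of nats per weight over an isotropic Gaussian, whatever their architecture. Flows with Lipschitz constant $e^{O(p)}$ close any fixed fraction of the gap. We draw consequences for Wishart benchmarks and for PAC-Bayes bound minimization.

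## 1 Introduction

Bayesian and PAC-Bayesian treatments of neural networks need tractable distributions over large weight matrices. Independent Gaussian noise is cheap but ignores correlation (Blundell et al., 2015). Kronecker-factored Gaussians add linear correlation along rows and columns (Louizos and Welling, 2016). The *Kronecker flow* of Huang et al. (2020) replaces the two linear factors by invertible networks. Its authors test the linear version on Gaussian targets with random covariance. They also control the Monte Carlo estimate of the KL divergence through the Lipschitz constant of the flow. This suggests a question: how much of a generic covariance can a *nonlinear* Kronecker flow capture at a given Lipschitz constant?

The lower bounds that we know for Lipschitz flows do not address this. Most concern targets with heavy tails, separated modes or mismatched support, to which no well-conditioned transport exists (Jaini et al., 2020; Cornish et al., 2020; Verine et al., 2021; Salmona et al., 2022; Tam et al., 2026). A well-conditioned Gaussian is reached by a well-conditioned linear map, so these obstructions are absent. Koehler et al. (2021) allow subexponential Lipschitz constants, but their target is a mixture with many modes and their argument limits the number of parameters. For Kronecker structure itself, it is known that a generic covariance has a strictly positive approximation error (Liu et al., 2026). That statement concerns linear factors and gives no rate.

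One might hope to reduce the question to the linear case. For mean-field and star-structured families, the best approximation to a Gaussian is again Gaussian (see Sheng et al., 2025). We will see that this fails for Kronecker flows, and we determine the Lipschitz constant at which nonlinearity begins to pay. We prove three results.

1. On a randomly rotated, well-conditioned Gaussian target in dimension $d=np$, an $L$-Lipschitz Kronecker flow gains at most $Cd\,(\log(dL)/\min(n,p))^{1/4}$ nats over an isotropic Gaussian. This holds even if every row and every column has its own map.
2. Every well-conditioned Gaussian is within $\epsilon d$ nats of a Kronecker flow with Lipschitz constant $d^{O(1)}(2/\epsilon)^{O(p)}$. For $n\ge p\gg\log n$, the threshold is therefore $e^{\Theta(p)}$.
3. For the Wishart targets of Huang et al. (2020), the error per weight diverges for all flows with subexponential Lipschitz constant.

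## 2 Background

Let $n,p\ge2$, $d=np$ and $r=\min(n,p)$. We identify an $n\times p$ matrix $y$ with the vector $(y_1,\dots,y_n)\in\mathbb R^d$ of its rows. We write $|\cdot|$ for the Euclidean norm and $\gamma$ for the standard Gaussian law. Logarithms are natural. The constant $C$ may change from line to line, and is universal unless stated otherwise.

### 2.1 Kronecker flows

Let $g_A$ and $g_B$ be homeomorphisms of $\mathbb R^n$ and $\mathbb R^p$. Let $G$ apply $g_A$ to every column of a matrix and then $g_B$ to every row. A Kronecker flow is a map
$$F(E)=M+G(E\circ S),$$
where $M$ is a matrix, $S$ is a matrix with positive entries, and $\circ$ is the entrywise product. Linear $g_A$ and $g_B$ give the K-Linear family of Huang et al. (2020). We write $q_F$ for the law of $F(E)$ when $E$ is standard Gaussian.

Our lower bound covers a larger class.

**Definition 1.** Let $n_0\le2n$. A *column–row map* $F:\mathbb R^{n_0\times p}\to\mathbb R^{n\times p}$ first applies a continuous map $a_j:\mathbb R^{n_0}\to\mathbb R^n$ to each column $j$. It then applies a homeomorphism $f_i$ of $\mathbb R^p$ to each row $i$.

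This class allows entrywise shifts and scales before, between and after the two passes.

### 2.2 Gaussian targets

The target is $\pi=\mathcal N(0,\Lambda^{-1})$, since a mean can be absorbed into $M$. We say that $\Lambda$ is *$\kappa$-conditioned* if its spectrum lies in $[1/\kappa,\kappa]$. We say that it is *normalized* if $\operatorname{Tr}\Lambda=d$, which can be arranged by rescaling.

For normalized $\Lambda$, the best isotropic Gaussian approximation is $\gamma$, with error
$$\Gamma=D_{\mathrm{KL}}(\gamma\|\pi)=-\tfrac12\log\det\Lambda .$$
For fixed $\kappa$, this is of order $d$ unless the spectrum concentrates at $1$. Put $J=I_d-\Lambda$. If $Y\sim q$ has a finite second moment, then
$$D_{\mathrm{KL}}(q\|\pi)=\Gamma+D_{\mathrm{KL}}(q\|\gamma)-\tfrac12\,\mathbb E[Y^\top JY].\tag{1}$$
To improve on $\gamma$, a distribution must gain more from aligning with $J$ than it pays in entropy.

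## 3 The Lipschitz threshold

### 3.1 Below the threshold

Let $J_{ki}\in\mathbb R^{p\times p}$ be the block of $J$ that couples rows $k$ and $i$. We need these blocks to be small, and to have no common preferred directions.

**Definition 2.** The matrix $\Lambda$ is *$K$-spread* if the following hold.

- **(S1)** $\|J_{ki}\|_{\mathrm{op}}^2\le K/n$ for all $k,i$.
- **(S2)** For all $\mathcal K,\mathcal I\subseteq[n]$ and all unit vectors $u_k,v_i\in\mathbb R^p$,
$$\sum_{k\in\mathcal K,\,i\in\mathcal I}(u_k^\top J_{ki}v_i)^2\le\frac Kr\big(|\mathcal K|+|\mathcal I|\big).$$

**Property 1.** *Let $\Lambda_0$ be diagonal, normalized and $\kappa$-conditioned, and let $O$ be a Haar orthogonal matrix. If $\log n\le p$, then $O\Lambda_0O^\top$ is $C\kappa^2$-spread with probability at least $1-e^{-p}$.*

Appendix A gives the derivation. The main theorem is deterministic, so the flow may be chosen with full knowledge of the target.

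**Theorem 1.** *Let $\Lambda$ be normalized, $\kappa$-conditioned and $K$-spread, and let $L\ge1$. Every $L$-Lipschitz column–row map $F$ satisfies*
$$D_{\mathrm{KL}}(q_F\|\pi)\ \ge\ \Gamma-C_{\kappa,K}\;d\left(\frac{\log(dL)}{\min(n,p)}\right)^{1/4}.$$

Nothing is assumed about the Lipschitz constants of the individual passes or of their inverses. The proof, in Appendix B, uses the bound on $F$ only at inputs with entries in $[-d,d]$.

**Outline of the argument.** An $L$-Lipschitz map effectively reads $O(n\log(dL))$ nats from each column of noise. The row maps are invertible, so information copied to several rows is charged to $D_{\mathrm{KL}}(q_F\|\gamma)$. It follows that most entries can be quantized to $o(r)$ nats between the two passes when $\log(dL)=o(r)$.

We then condition each column on side information that makes its entries weakly dependent. After this conditioning, no functions of the individual entries can align with $J$. This estimate is uniform in the functions, so a martingale over the columns extends it to arbitrary row maps.

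Conditioning on a small amount of information is an established route to mean-field bounds (Jain et al., 2019; Eldan, 2020). Decompositions whose cost is controlled by total correlation go back to Austin (2018).

### 3.2 Above the threshold

A single real entry can store a discretized row of length $p$ if the flow resolves it to precision $e^{-O(p)}$. One column can then carry all the dependence, and the row map can unpack it. Koehler et al. (2021) use lattice encodings of this kind for affine couplings in Wasserstein distance. Here we also have to respect the sharing of $g_A$ and $g_B$, control the KL divergence, and keep the exponent at order $p$ although the column has $e^{\Theta(np)}$ states.

**Theorem 2.** *Let $\Lambda$ be any $\kappa$-conditioned matrix and let $0<\epsilon\le1$. There is a Kronecker flow $F$ with*
$$D_{\mathrm{KL}}(q_F\|\pi)\le\epsilon d,\qquad \max\big(\operatorname{Lip}F,\operatorname{Lip}F^{-1}\big)\le d^{C}(2\kappa/\epsilon)^{Cp}.$$

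The proof is in Appendix C. Property 1 and the two theorems immediately give the threshold.

**Corollary 3.** *Fix $\kappa$, $c>0$ and $t\in(0,1)$. Let $n\ge p\to\infty$ with $\log n=o(p)$. Draw $\Lambda$ as in Property 1, with $\Gamma\ge cd$. Let $L_*$ be the infimum of those $L\ge1$ for which some $L$-Lipschitz Kronecker flow has $D_{\mathrm{KL}}(q_F\|\pi)\le(1-t)\Gamma$. With probability at least $1-e^{-p}$,*
$$\log L_*=\Theta(p).$$

A weight matrix with $n<p$ can be transposed before the flow is applied.

## 4 Consequences

### 4.1 Wishart targets

The simulation of Huang et al. (2020) obtains its covariance by squaring a Gaussian matrix. We read this as $\Xi\Xi^\top$, with $\Xi$ a $d\times d$ standard Gaussian matrix, and rescale it by $1/d$. This target is ill-conditioned, but its marginals are not. Applying Theorem 1 to them gives the following (Appendix D).

**Corollary 4.** *Let $\pi=\mathcal N(0,\Xi\Xi^\top/d)$, and let $n\ge p\to\infty$ with $\log n=o(p)$. If $\log L=o(p)$, then*
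$$\frac1d\inf_{\operatorname{Lip}F\le L}D_{\mathrm{KL}}(q_F\|\pi)\to\infty\quad\text{in probability},$$
*where the infimum is over Kronecker flows. On the other hand, with probability tending to one, some Kronecker flow with $\log\operatorname{Lip}F=O(p\log d)$ has $D_{\mathrm{KL}}(q_F\|\pi)\le1$.*

### 4.2 PAC-Bayes objectives

Take a prior $\pi_0=\mathcal N(\Theta_0,s^2I_d)$ and a quadratic surrogate $\hat R$ of the empirical risk, with Hessian $H\succeq0$. For $m$ samples, the Catoni training objective is
$$\mathbb E_q[\hat R]+\tfrac\beta mD_{\mathrm{KL}}(q\|\pi_0)=\text{const}+\tfrac\beta mD_{\mathrm{KL}}(q\|\pi),$$
where $\pi$ is Gaussian with precision $s^{-2}I_d+(m/\beta)H$.

Suppose that this precision, after normalization, is as in Corollary 3. An unrestricted posterior then improves on the best isotropic Gaussian by order $\beta d/m$. A Kronecker flow obtains a fixed share of that improvement only if its Lipschitz constant is $e^{\Omega(p)}$. For such flows, the concentration bound of Huang et al. (2020, Theorem 3) requires exponentially many Monte Carlo samples.

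### 4.3 Width and depth

Suppose that $g_A$ and $g_B$ are compositions of layers with bounded Lipschitz constants, as in invertible residual networks, and that the entries of $S$ are at most polynomial in $d$. In the setting of Corollary 3, closing a fixed fraction of the gap requires $\Omega(p)$ layers, regardless of their width.

## 5 Conclusion

On generic well-conditioned Gaussian targets, Kronecker flows begin to outperform mean-field inference at a Lipschitz constant exponential in the shorter side of the weight matrix. This is compatible with the gains observed by Huang et al. (2020), since neural network posteriors are neither Gaussian nor randomly rotated. It suggests that those gains reflect structure specific to such posteriors. We do not claim that the exponent $1/4$ is optimal, and our lower bound does not cover repeated alternation of column and row passes.

## Appendix A: Derivation of Property 1

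Since $\Lambda_0$ is diagonal, we may take $O$ to be Haar on $SO(d)$. A function on $SO(d)$ that is $1$-Lipschitz in Frobenius norm deviates from its mean by more than $x$ with probability at most $2e^{-cdx^2}$, for a universal $c>0$ (Meckes, 2019, Chapter 5).

Fix $T$ with $\|T\|_F\le1$. The function $O\mapsto\langle J,T\rangle$ is $2\kappa$-Lipschitz. Its mean is zero because $\operatorname{Tr}J=0$. Hence
$$\mathbb P(|\langle J,T\rangle|>x)\le2e^{-cdx^2/(4\kappa^2)}.$$

Fix sets $\mathcal K,\mathcal I$ of sizes $s,t\ge1$, and put $m=st+p(s+t)$. The square root of the largest sum in (S2) is the supremum of the trilinear form
$$\sum_{k\in\mathcal K,\,i\in\mathcal I}c_{ki}\,u_k^\top J_{ki}v_i\quad\text{over}\quad \sum c_{ki}^2\le1,\quad\max_k|u_k|\le1,\quad\max_i|v_i|\le1 .$$
Each value has the form $\langle J,T\rangle$ with $\|T\|_F\le1$. Take a $1/6$-net of each of the three unit balls, in its own norm. The product of the nets has at most $13^m$ points, and the supremum is at most twice the maximum over them.

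There are at most $n^{s+t}\le e^m$ pairs of sets with these sizes. Choose $x=C\kappa\sqrt{m/d}$. With probability at least $1-e^{-2m}\ge1-e^{-4p}$, all the corresponding sums are at most $C\kappa^2m/d$. Now take a union bound over the $n^2\le e^{2p}$ pairs $(s,t)$. Since $m/d\le2(s+t)/r$, we obtain (S2). For $s=t=1$ we have $m/d\le3/n$, which gives (S1). ∎

## Appendix B: Lower bound for column–row maps

Sections B.1 and B.2 concern a single column. Section B.3 combines the columns.

### B.1 Entropy decompositions

For a finite-valued $Z$ and any probability measure $\rho$,
$$\mathbb E\,D_{\mathrm{KL}}(\operatorname{law}(X\mid Z)\,\|\,\rho)=D_{\mathrm{KL}}(\operatorname{law}X\,\|\,\rho)+I(X;Z).\tag{2}$$

The *total correlation* $\mathrm{TC}(X)$ of $X=(X_1,\dots,X_n)$ is the KL divergence from its law to the product of its marginals. It equals the least KL divergence to any product measure. It does not increase under coordinatewise maps. Write $\mathrm{TC}(X\mid Z)$ for its average over the conditional laws. Then (2) gives
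$$\mathrm{TC}(X\mid Z)\le\mathrm{TC}(X)+H(Z).\tag{3}$$

**Definition 3.** A law $\nu$ on a finite product space, with marginals $\nu_i$, is *$\lambda$-subadditive* if every law $\rho$ satisfies
$$\sum_iD_{\mathrm{KL}}(\rho_i\|\nu_i)\le\lambda D_{\mathrm{KL}}(\rho\|\nu).$$

This is an entropic Brascamp–Lieb inequality (Carlen and Cordero-Erausquin, 2009). It also appears as the hypercontractivity ribbon (Beigi and Gohari, 2015) and as entropic independence (Anari et al., 2022).

We use its standard linearization. If $X\sim\nu$ and $\zeta=\sum_i\zeta_i(X_i)$ has centered terms, then
$$\mathbb E\zeta^2\le\lambda\sum_i\mathbb E\zeta_i^2.\tag{4}$$
Indeed, taking $\rho=(1+t\zeta)\nu$ and $t\to0$ gives $\sum_i\mathbb E\big[\mathbb E[\zeta\mid X_i]^2\big]\le\lambda\mathbb E\zeta^2$. Then apply Cauchy–Schwarz to $\mathbb E\zeta^2=\sum_i\mathbb E\big[\zeta_i\,\mathbb E[\zeta\mid X_i]\big]$.

The next lemma rests on the convex-envelope description of such inequalities (Nair, 2014).

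**Lemma 5.** *Let $X$ be finite-valued and let $\lambda>1$. There is a finite-valued $U$ with $I(X;U)\le\mathrm{TC}(X)/(\lambda-1)$ such that every conditional law of $X$ given $U$ is $\lambda$-subadditive.*

*Proof.* Put $\Psi(\nu)=\sum_iH(\nu_i)-\lambda H(\nu)$. Among finite mixtures $\operatorname{law}X=\sum_ut_u\nu^u$ with positive weights, choose one that minimizes $\sum_ut_u\Psi(\nu^u)$. The minimum exists because the graph of $\Psi$ has a compact convex hull. Let $U$ be the mixture index. Comparison with the trivial mixture gives
$$\lambda I(X;U)\le\sum_iI(X_i;U)=\mathrm{TC}(X)-\mathrm{TC}(X\mid U)+I(X;U).$$
This proves the information bound.

Let $\nu$ be a component and let $\rho\ll\nu$. For small $t>0$, write $\nu=t\rho+(1-t)\nu'$. Minimality gives $t\Psi(\rho)+(1-t)\Psi(\nu')\ge\Psi(\nu)$. Moreover,
$$H(\nu)-tH(\rho)-(1-t)H(\nu')=tD_{\mathrm{KL}}(\rho\|\nu)+O(t^2),$$
and the same expansion holds for each marginal. Dividing by $t$ and letting $t\to0$ proves subadditivity. ∎

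We now show that a column with few effective inputs sends few effective values to most rows.

**Lemma 6.** *Let $b>0$, and let $\xi$ be a random point in a union of at most $e^{nb}$ closed cubes $Q_t$. Let $X=a(\xi)\in\mathbb R^n$, with $a$ continuous and $\mathrm{TC}(X)<\infty$. Put $\Delta_{it}=\{a(x)_i:x\in Q_t\}$. Fix $\lambda\ge2$ and $0<\delta\le1/2$, and set*
$$\alpha=(1+\lambda)b/\delta+\log3.$$
*There are finite-valued random variables $Z$ and $\hat X=(\hat X_1,\dots,\hat X_n)$ with the following properties.*

1. *$X_i\in\Delta_{i\hat X_i}$ for every $i$.*
2. *Each conditional law of $\hat X$ given $Z$ is $\lambda$-subadditive. All but at most $\delta n$ of its marginals have at most $e^\alpha$ atoms.*
3. *$I(\xi;Z)\le4\,\mathrm{TC}(X)/\lambda+4n\sqrt\delta+4$.*

*Proof.* Each $\Delta_{it}$ is a compact interval. Call it *heavy* if $\mathbb P(X_i\in\Delta_{it})\ge3e^{-\alpha}$, and *light* otherwise. For each $i$, choose a minimal subfamily of the heavy intervals with the same union. No point lies in three chosen intervals, so there are at most $e^\alpha$ of them.

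Let $X_i^*$ be the index of the first chosen interval that contains $X_i$. If there is none, call $i$ *exceptional*, and let $X_i^*$ be the first $t$ with $X_i\in\Delta_{it}$. In both cases $X_i^*$ is a function of $X_i$.

Let $\mathcal R$ be the set of exceptional indices, and let $\mathcal B$ be the event $|\mathcal R|>\delta n$. Let $T$ be the index of the first cube that contains $\xi$. On $\mathcal B$, the point $X$ lies in the box $\prod_i\Delta_{iT}$, which has more than $\delta n$ light sides. Under the product of the marginals of $X$, the union of all such boxes has measure at most
$$e^{nb}(3e^{-\alpha})^{\delta n}=e^{-\lambda nb}.$$
The standard inequality $\mu(A)\log(1/\mu'(A))\le D_{\mathrm{KL}}(\mu\|\mu')+\log2$ therefore gives
$$\mathbb P(\mathcal B)\,\lambda nb\le\mathrm{TC}(X)+\log2.$$

Off $\mathcal B$, set $V=(0,\mathcal R)$ and $\hat X=X^*$. On $\mathcal B$, set $V=(1,T)$ and $\hat X=(T,\dots,T)$. Item 1 holds, and so does the bound on atoms given $V$. The binary entropy of $\delta$ is at most $2\sqrt\delta$, so at most $e^{2n\sqrt\delta}$ subsets of $[n]$ have size at most $\delta n$. Hence
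$$H(V)\le\log2+2n\sqrt\delta+\mathbb P(\mathcal B)\,nb\le\mathrm{TC}(X)/\lambda+2n\sqrt\delta+2.$$

Given $V$, each $\hat X_i$ is a function of $X_i$. By (3), $\mathrm{TC}(\hat X\mid V)\le\mathrm{TC}(X)+H(V)$. Apply Lemma 5 to each conditional law of $\hat X$ given $V$, drawing $U$ from $(\hat X,V)$ with fresh randomness. Set $Z=(V,U)$. Then item 2 holds, and
$$I(\xi;Z)\le H(V)+\frac{\mathrm{TC}(X)+H(V)}{\lambda-1}\le2H(V)+\frac{2\,\mathrm{TC}(X)}\lambda .$$
This gives item 3. ∎

### B.2 The contribution of one column

**Lemma 7.** *Let $\Lambda$ be $K$-spread and let $\alpha,\lambda\ge1$. Let $X\sim\nu$ be $\lambda$-subadditive, and suppose that all but at most $\delta n$ of its marginals have at most $e^\alpha$ atoms. Let $\phi=(\phi_1,\dots,\phi_n)$, where each $\phi_i\in\mathbb R^p$ is a centered function of $X_i$ with $|\phi_i|\le e^\alpha$. Then*
$$\mathbb E[\phi^\top J\phi]\le C\sqrt{K\lambda}\,\Big(\sqrt\delta+\sqrt{\alpha/r}\Big)\big(\mathbb E|\phi|^2+n\big).$$

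*Proof.* Let $\mathcal R$ index the marginals with more than $e^\alpha$ atoms. The terms of $\phi^\top J\phi$ with an index in $\mathcal R$ sum to $\sum_{k\in\mathcal R}\phi_k^\top h_k$, where $h_k=\sum_ic_iJ_{ki}\phi_i$ and $c_i\in\{1,2\}$. Applying (4) to each coordinate and using (S1) gives
$$\mathbb E|h_k|^2\le4\lambda K\,\mathbb E|\phi|^2/n.$$
By Cauchy–Schwarz, these terms contribute at most $2\sqrt{K\lambda\delta}\,\mathbb E|\phi|^2$. By (S1), the remaining diagonal terms contribute at most $\sqrt{K/n}\,\mathbb E|\phi|^2$.

It remains to bound $W=\sum_{k\ne i}\mathbb E[\phi_k^\top J_{ki}\phi_i]$, where from now on all indices lie outside $\mathcal R$. We assign each pair to its longer vector. For $y,y'\in\mathbb R^p$, let $\chi$ be $1$, $\frac12$ or $0$ according as $|y'|$ is less than, equal to or greater than $|y|$. Define
$$w_{ki}(y,y')=\chi\,\frac{y^\top J_{ki}y'}{|y|},\qquad w_{ki}(0,y')=0 .$$
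Then $y^\top J_{ki}y'=|y|\,w_{ki}(y,y')+|y'|\,w_{ik}(y',y)$.

Take any vectors $y_k=|y_k|u_k$ and $y_i'=|y_i'|v_i$, with $u_k,v_i$ unit vectors. We have $w_{ki}(y_k,y_i')^2\le(u_k^\top J_{ki}v_i)^2\min(|y_k|^2,|y_i'|^2)$. Hence (S2) gives
$$\sum_{k,i}w_{ki}(y_k,y_i')^2\le\int_0^\infty\sum_{\substack{k:\,|y_k|^2>t\\ i:\,|y_i'|^2>t}}(u_k^\top J_{ki}v_i)^2\,dt\le\frac Kr\big(|y|^2+|y'|^2\big).\tag{5}$$

Let $\phi'$ be an independent copy of $\phi$. We have $\mathbb E[\phi_k^\top J_{ki}\phi_i']=0$, so by symmetry
$$W=2\sum_k\mathbb E\Big[|\phi_k|\sum_{i\ne k}\big(w_{ki}(\phi_k,\phi_i)-w_{ki}(\phi_k,\phi_i')\big)\Big].\tag{6}$$

For laws $\mu,\mu'$ on a finite set, Cauchy–Schwarz and the bound $\sum(\sqrt\mu-\sqrt{\mu'})^2\le D_{\mathrm{KL}}(\mu\|\mu')$ give
$$|\mathbb E_\mu f-\mathbb E_{\mu'}f|^2\le2D_{\mathrm{KL}}(\mu\|\mu')\,\big(\mathbb E_\mu f^2+\mathbb E_{\mu'}f^2\big).\tag{7}$$

Condition on $X_k$, and put $\ell_k=\log(1/\nu_k(X_k))$. The conditional law $\rho$ of $X$ has $D_{\mathrm{KL}}(\rho\|\nu)=\ell_k$, so $\sum_iD_{\mathrm{KL}}(\rho_i\|\nu_i)\le\lambda\ell_k$. Apply (7) to each pair $\rho_i,\nu_i$, and then Cauchy–Schwarz in $i$. The conditional mean of the inner sum in (6) is at most
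$$\Big(2\lambda\ell_k\sum_{i\ne k}\mathbb E\big[w_{ki}(\phi_k,\phi_i)^2+w_{ki}(\phi_k,\phi_i')^2\ \big|\ X_k\big]\Big)^{1/2}.$$
Cauchy–Schwarz in $k$ and $X_k$, followed by (5), now yields
$$W\le2\Big(2\lambda\sum_k\mathbb E\big[\ell_k|\phi_k|^2\big]\Big)^{1/2}\Big(\frac{4K}r\,\mathbb E|\phi|^2\Big)^{1/2}.$$

Finally, there are at most $e^\alpha$ atoms with $\ell_k>3\alpha$. Each contributes at most $3\alpha e^{-3\alpha}e^{2\alpha}$ to $\mathbb E[\ell_k|\phi_k|^2]$. Thus $\mathbb E[\ell_k|\phi_k|^2]\le3\alpha(\mathbb E|\phi_k|^2+1)$, and the lemma follows. ∎

### B.3 Proof of Theorem 1

In this section, constants may depend on $\kappa$ and $K$. Put $\omega=\log(dL)/r$, and note that $\omega\ge1/r\ge d^{-1/2}$. Since $\Gamma\le\frac d2\log\kappa$, we may assume $\omega\le1/4$.

**Truncation.** Condition $E$ on having all entries in $[-d,d]$. This event has probability at least $1-2/d$, and the columns remain independent. Let $q$ be the conditional law of $Y=F(E)$. By (2),
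$$D_{\mathrm{KL}}(q_F\|\pi)\ge(1-2/d)\,D_{\mathrm{KL}}(q\|\pi)-\log2.$$
It therefore suffices to prove the bound for $q$, and we may assume $D_{\mathrm{KL}}(q\|\pi)\le\Gamma$.

We have $\mathbb E_\pi e^{|y|^2/(4\kappa)}\le2^{d/2}$, so the Donsker–Varadhan inequality gives $\mathbb E|Y|^2\le Cd$. By (1), the quantity $D=D_{\mathrm{KL}}(q\|\gamma)$ is finite.

**Total correlation.** Let $X$ be the matrix after the column pass. Its columns $X_{:j}$ are independent, so the total correlation of its $n$ rows equals $\sum_j\mathrm{TC}(X_{:j})$. The row maps are homeomorphisms and preserve this quantity. Since $\gamma$ is a product over rows,
$$\sum_j\mathrm{TC}(X_{:j})=\mathrm{TC}(Y_1,\dots,Y_n)\le D.$$

**Quantization.** Cover $[-d,d]^{n_0}$ by $\lceil2d^2L\rceil^{n_0}$ equal subcubes, of side at most $1/(dL)$. Their number is at most $e^{nb}$ with $b=6\log(dL)$. Apply Lemma 6 independently to each column, with
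$$\lambda=4\kappa,\qquad\delta=\sqrt\omega .$$
Then $\alpha/r\le C\sqrt\omega$. We obtain a matrix of labels $\hat X$ and side information $Z=(Z_1,\dots,Z_p)$. By independence of the columns,
$$I(Y;Z)\le\sum_jI(E_{:j};Z_j)\le D/\kappa+8d\,\omega^{1/4}.\tag{8}$$

Write $\Delta^j_{it}$ for the intervals of column $j$, and fix a point $x_{ij}(t)$ in each. Define
$$\hat Y_i=f_i\big(x_{i1}(\hat X_{i1}),\dots,x_{ip}(\hat X_{ip})\big).$$

Fix $i$. For each $j$, both $X_{ij}$ and $x_{ij}(\hat X_{ij})$ are values of $a_j(\cdot)_i$ on the subcube with index $\hat X_{ij}$. Hence there are inputs $E',E''$, whose corresponding columns lie in the same subcubes, with $Y_i=F(E')_i$ and $\hat Y_i=F(E'')_i$. These inputs satisfy $|E'-E''|\le\sqrt{2d}/(dL)$. Thus $|Y_i-\hat Y_i|\le\sqrt{2/d}$, and summing over rows gives
$$|Y-\hat Y|\le1.\tag{9}$$
The same representation shows that the range of $\hat Y_i$ has diameter at most $2d\sqrt{2d}\,L\le e^\alpha$.

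**A martingale over columns.** Given $Z$, the columns of $\hat X$ are independent. Define
$$\phi^j=\mathbb E[\hat Y\mid Z,\hat X_{:1},\dots,\hat X_{:j}]-\mathbb E[\hat Y\mid Z,\hat X_{:1},\dots,\hat X_{:j-1}].$$
The vector $\hat Y_i$ depends only on row $i$ of $\hat X$. Once $Z$ and the first $j-1$ columns are fixed, $\phi^j_i$ is therefore a centered function of $\hat X_{ij}$ alone, bounded by $e^\alpha$. Lemma 7 applies conditionally.

The increments are orthogonal, and $\sum_j\mathbb E|\phi^j|^2\le\mathbb E|\hat Y|^2\le Cd$. It follows that
$$\mathbb E\langle J,\operatorname{Cov}(\hat Y\mid Z)\rangle=\sum_j\mathbb E[\phi^{j\top}J\phi^j]\le Cd\,\omega^{1/4}.$$
By (9), replacing $\hat Y$ by $Y$ changes the left side by at most $C\sqrt d\le Cd\,\omega^{1/4}$.

**The conditional mean.** Let $\mu=\mathbb E[Y\mid Z]$. Any law $\rho$ satisfies $D_{\mathrm{KL}}(\rho\|\gamma)\ge\frac12|\mathbb E_\rho y|^2$. So (2) gives $\frac12\mathbb E|\mu|^2\le D+I(Y;Z)$. Using $J\preceq(1-1/\kappa)I_d$ and (8),
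$$\begin{aligned}\tfrac12\mathbb E[Y^\top JY]&=\tfrac12\mathbb E[\mu^\top J\mu]+\tfrac12\mathbb E\langle J,\operatorname{Cov}(Y\mid Z)\rangle\\&\le(1-1/\kappa)D+I(Y;Z)+Cd\,\omega^{1/4}\\&\le D+Cd\,\omega^{1/4}.\end{aligned}$$
Substituting into (1) completes the proof. ∎

## Appendix C: Construction of the flow

### C.1 Histograms and cubes

We first replace the target by a histogram whose mesh does not depend on the dimension.

**Lemma 8.** *Let $R\ge2\kappa^{3/2}$ be an integer. There is a density $\varrho$ on $[-R,R]^d$, constant on the grid cells of side $1/R$, with $D_{\mathrm{KL}}(\varrho\|\pi)\le24\,d\kappa^{3/2}/R$.*

*Proof.* Draw $Y\sim\pi$ and clip its coordinates to $[-R,R]$. Let $\ell=(\ell_1,\dots,\ell_d)$ label the resulting cell. Let $\tilde Y$ be uniform on that cell, and let $\varrho$ be its density. The differential entropies satisfy
$$h(\tilde Y)=H(\ell)-d\log R,\qquad h(Y)\le H(\ell)+\sum_{a=1}^dh(Y_a\mid\ell_a).$$

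An interior bin has conditional entropy at most $-\log R$. The two extreme bins have total probability at most $4\kappa/R^2$. On each of them, $Y_a$ is a Gaussian restricted to a half-line. Its variance is at most $\kappa$, so its entropy is at most $\log(5\sqrt\kappa)$. Therefore
$$h(Y)-h(\tilde Y)\le4d\kappa R^{-2}\log(5R\sqrt\kappa)\le20\,d\kappa^{3/2}/R.$$

Next, $\mathbb E(\tilde Y_a-Y_a)^2\le R^{-2}+R^{-2}\,\mathbb EY_a^4\le4\kappa^2/R^2$. Since $\mathbb E[Y^\top\Lambda Y]=d$, this gives $\mathbb E[\tilde Y^\top\Lambda\tilde Y]\le d(1+2\kappa^{3/2}/R)^2$. The lemma follows from
$$D_{\mathrm{KL}}(\varrho\|\pi)=h(Y)-h(\tilde Y)+\tfrac12\big(\mathbb E[\tilde Y^\top\Lambda\tilde Y]-d\big).\qquad∎$$

The next lemma rearranges exponentially many cubes at polynomial cost. All cubes are closed and axis-parallel. A *homothety* is a positive scaling followed by a translation.

**Lemma 9.** *Let $k\ge2$ and $0<\theta\le1\le\rho$. Let $(B_t)$ and $(B_t')$ be equally large families of cubes in $[-\rho,\rho]^k$. Suppose that within each family, all side lengths and all pairwise sup-norm distances are at least $\theta$. There is a homeomorphism $g$ of $\mathbb R^k$ that maps each $B_t$ onto $B_t'$ by a homothety and satisfies*
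$$\operatorname{Lip}(g^{\pm1})\le(k\rho/\theta)^C,\qquad\|g(x)-x\|_\infty\le10\rho.$$

*Proof.* We work in the sup norm. Passing to the Euclidean norm costs a factor $\sqrt k$. Write $x=(u,v)$, where both blocks have dimension at least $k/3$. Put $\eta=\theta^4/(32\rho^3)$.

*Choosing centers.* Each family has at most $(2\rho/\theta)^k$ members. The concentric half-size copy of any member contains at least $(2\rho/\theta)^3$ values of $\eta\mathbb Z$ in each coordinate. We can therefore greedily choose points $z_t=(u_t,v_t)\in\eta\mathbb Z^k$ in the half-size copies of the $B_t$, with all $u_t$ distinct. Likewise, choose $z_t'=(u_t',v_t')$ for the $B_t'$, with all $v_t'$ distinct.

*Shrinking.* Let $N_t$ be the Minkowski functional of $B_t-z_t$. It is $4/\theta$-Lipschitz, and $\|x\|_\infty\le2\rho N_t(x)$. Put $c=1+\theta/(6\rho)$. The set $z_t+\{N_t\le c\}$ lies within $\theta/3$ of $B_t$, so these sets are disjoint. On each of them define
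$$\Sigma(z_t+x)=z_t+\frac{\varsigma_t(N_t(x))}{N_t(x)}\,x,\qquad\Sigma(z_t)=z_t .$$
Here $\varsigma_t$ interpolates linearly between $\varsigma_t(0)=0$, $\varsigma_t(1)=\eta/(4\operatorname{side}B_t)$ and $\varsigma_t(c)=c$. Let $\Sigma$ be the identity elsewhere.

The derivative of $\Sigma$ on the $t$-th set has norm at most $\operatorname{Lip}(\varsigma_t)(1+8\rho/\theta)$. Its inverse has the same form, with $\varsigma_t^{-1}$ in place of $\varsigma_t$. Both Lipschitz constants are thus polynomial in $\rho/\theta$. The map $\Sigma$ moves points by at most $3\rho$. It sends $B_t$ homothetically to a cube $b_t\ni z_t$ of side $\eta/4$. Define $\Sigma'$ and $b_t'$ in the same way.

*Translating.* Write $b_t'=b_t+(\bar u_t,\bar v_t)$. The $u$-projections of the $b_t$ are $\eta/2$-separated, and so are the $v$-projections of the $b_t'$. Set $f=\bar v_t$ on the former and $f'=\bar u_t$ on the latter. Extend each coordinate by McShane's theorem and clip it to $[-2\rho,2\rho]$. The resulting maps are $8\rho/\eta$-Lipschitz.

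The shear $(u,v)\mapsto(u,v+f(u))$, followed by the shear $(u,v)\mapsto(u+f'(v),v)$, translates every $b_t$ onto $b_t'$. Let $g$ be $\Sigma$, then these two shears, then $\Sigma'^{-1}$. ∎

### C.2 Proof of Theorem 2

Take $\varrho$ from Lemma 8 with $R=\lceil48\kappa^{3/2}/\epsilon\rceil$, so that $D_{\mathrm{KL}}(\varrho\|\pi)\le\epsilon d/2$. The grid divides $[-R,R]^p$ into $P=(2R^2)^p$ cells $D_0,\dots,D_{P-1}$. For $w\in\{0,\dots,P-1\}^n$, let $\varrho_w$ be the mass of $D_{w_1}\times\dots\times D_{w_n}$. We fix $\tau\in(0,1/2]$ at the end.

**Separating the first column.** Put $\sigma=\tau^2$. Set $S_{i1}=1$, and $S_{ij}=\sigma$ for $j\ge2$. With $\Phi$ the Gaussian distribution function, let
$$\psi(x)=\Phi(x)+\Phi(x/\sigma)+\sigma x,\qquad T_{ij}=\psi(S_{ij}E_{ij}).$$
Then $\sigma\le\psi'\le3/\sigma$. Each map $x\mapsto\psi(S_{ij}x)$ has derivative at least $\Phi'(x)$, so the density of $T$ is at most $1$.

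The entry $T_{i1}$ is within $C\sigma$ in $L^1$ of $\Phi(E_{i1})+\mathbf 1_{E_{i1}>0}$, which is uniform on $A=[0,\frac12]\cup[\frac32,2]$. For $j\ge2$, the entry $T_{ij}$ is within $C\sigma$ in $L^1$ of $\frac12+\Phi(E_{ij})$, which is uniform on $A'=[\frac12,\frac32]$.

Let $\mathcal D$ be the set of matrices with first column in $A^n$ and all other entries in $A'$. It has volume one. Markov's inequality at level $\tau$ gives $\mathbb P(T\notin\mathcal D)\le Cd\tau$.

**The column map.** Choose an even integer $N\in[nP/\tau,\,2nP/\tau]$, and cut $A^n$ into $N^n$ cubes of side $1/N$. Put $N_w=\lfloor N\varrho_w^{1/n}\rfloor$. Whenever $N_w\ge1$, cut $w+[0,1]^n$ into $N_w^n$ equal cubes. We have $(N_w/N)^n\le\varrho_w$. By Hölder's inequality,
$$1-\sum_w(N_w/N)^n\le\frac nN\sum_w\varrho_w^{1-1/n}\le\frac{nP}N\le\tau.$$

Match each small target cube with a distinct cube of $A^n$. The unmatched part of $A^n$ has volume at most $\tau$. Also match $A'^n$ with $[-1,0]^n$. Shrink every cube about its center by the factor $1-\tau$. Lemma 9, with $\theta=\tau/N$ and $\rho=P$, gives a map $g$ that realizes this matching. Let $g_A$ apply $\psi$ to each coordinate and then apply $g$.

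**The row map.** For $0\le k<P$, match $[k,k+1]\times[-1,0]^{p-1}$ with $D_k$. Shrink these cubes in the same way, and let $g_B$ be given by Lemma 9 with the same $\theta$ and $\rho$. With $M=0$, the resulting flow satisfies
$$\operatorname{Lip}(F^{\pm1})\le(dP/\tau)^C,\qquad|F(E)_{ij}|\le|E_{ij}|+CP.\tag{10}$$

**The KL divergence.** Let $\Omega$ be the event that every column of $T$, and then every row after the column pass, lies in a shrunken matched source cube.

The column condition removes volume at most $(d+1)\tau$ from $\mathcal D$. The column pass sends Lebesgue measure on the remainder to a measure with density at most $\varrho_w$ on each unit cube
$$(w+[0,1]^n)\times[-1,0]^{n(p-1)}.$$
The row condition removes volume at most $d\tau$ from each of these cubes. Since $T$ has density at most $1$, we get $\zeta:=\mathbb P(\Omega^c)\le Cd\tau$.

The row pass maps what remains of each unit cube into $\prod_iD_{w_i}$ and multiplies densities by $R^d$. Hence $q_F\le\varrho$ on $F(\Omega)$.

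The function $\bar\varrho=\varrho-q_F\mathbf 1_{F(\Omega)}$ lies between $0$ and $\varrho$ and has mass $\zeta$. The log-sum inequality gives $\int\bar\varrho\log(\varrho/\pi)\ge\int\bar\varrho\log(\bar\varrho/\pi)\ge\zeta\log\zeta$. Therefore
$$\int_{F(\Omega)}q_F\log\frac{q_F}\pi\le\int(\varrho-\bar\varrho)\log\frac\varrho\pi\le\frac{\epsilon d}2+\sqrt\zeta .$$

On the complement, use $q_F\le\operatorname{Lip}(F^{-1})^d$ and $-\log\pi(y)\le\kappa(|y|^2+d)$. By (10) and Cauchy–Schwarz, this part contributes at most
$$C\sqrt\zeta\;d\,\big(\log(dP/\tau)+\kappa P^2\big).$$

Choose $\tau=(\epsilon/(d\kappa P))^{C'}$ with a large universal constant $C'$. The total is then at most $\epsilon d$. Since $\log P\le Cp\log(2\kappa/\epsilon)$, the Lipschitz bounds follow from (10). ∎

## Appendix D: Proof of Corollary 4

Fix $y\in(1/2,1)$, and put $n'=\lceil yn\rceil$ and $d'=n'p$. Keeping the first $n'$ output rows of an $L$-Lipschitz Kronecker flow gives an $L$-Lipschitz column–row map, with $n_0=n\le2n'$. Passing to this marginal can only decrease the KL divergence.

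The marginal covariance $\Sigma'$ of the target is a $d'\times d'$ Wishart matrix with $d$ degrees of freedom, divided by $d$. Its law is orthogonally invariant. Its spectral distribution converges to the Marchenko–Pastur law of ratio $y$, and its extreme eigenvalues converge to $(1\pm\sqrt y)^2$ (Bai and Silverstein, 2010). In particular, in probability,
$$c^2:=\frac{\operatorname{Tr}\Sigma'^{-1}}{d'}\to\frac1{1-y},\qquad\frac{\log\det\Sigma'}{d'}\to-1-\frac{1-y}y\log(1-y).$$

Multiply both the marginal target and the map by $c$. The precision is now normalized. With probability tending to one, it is $\kappa(y)$-conditioned and, by Property 1, $K(y)$-spread. Its isotropic error $\Gamma'$ satisfies
$$\frac{\Gamma'}d=\frac{\log\det\Sigma'+d'\log c^2}{2d}\to\frac12\Big(\log\frac1{1-y}-y\Big).$$
Theorem 1 gives $D_{\mathrm{KL}}(q_F\|\pi)\ge\Gamma'-o(d)$, uniformly in $F$. The displayed limit is unbounded as $y\to1$, which proves the first claim.

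The least singular value of $\Xi$ is of order $d^{-1/2}$ in probability (Edelman, 1988). So the spectrum of $\Xi\Xi^\top/d$ lies in $[d^{-3},d^3]$ with probability tending to one. Theorem 2 with $\kappa=d^3$ and $\epsilon=1/d$ proves the second claim. ∎
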